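\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{ozn}{Definition}
\newtheorem{thm}[ozn]{Theorem}
\newtheorem{lem}[ozn]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Jet}{\mathcal{J}}

\begin{document}

\title[Cox model with measurement errors and interval censoring]
{Minimax rate and asymptotically normal estimation in Cox model with measurement errors and interval-censored lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Cox model is studied in the case where the covariate has an unknown law and carries an additive error with a known law. For right-censored lifetimes, the corrected estimators of Kong and Gu (1999) and Kukush and Chernova (2017) are asymptotically normal. Here the lifetime is only compared with independent inspection times. Suppose that the covariate is scalar and bounded, the regression parameter is separated from zero, the error is normal, and the inspections lie on a fixed grid of $J$ points. We prove that the minimax risk for the regression parameter is
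$$\exp\Big\{-(J+1+o(1))\,\frac{\log n\,\log\log\log n}{\log\log n}\Big\}.$$
Thus no polynomial rate is attainable, however fine the grid and however small the positive error variance. In contrast, for vector covariates and general errors with exponential moments, and a continuous positive baseline hazard, we construct $\sqrt n$-consistent asymptotically normal estimators in two designs: a single inspection time with a continuous positive density, and inspection of all subjects on a grid with mesh $o(1/\log n)$.
\end{abstract}
\maketitle

\section{Introduction}
In the model of Cox \cite{Cox}, the hazard of a lifetime $T$ given a random covariate $X\in\R^m$ equals $\lambda(t)\exp(\beta^TX)$. Hence
$$\Prob(T>t\mid X)=\exp\big(-\Lambda(t)e^{\beta^TX}\big),\qquad \Lambda(t)=\int_0^t\lambda(u)\,du .$$
The parameter $\beta$, the baseline hazard $\lambda$ and the law $P_X$ of $X$ are unknown. The covariate is seen only through
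$$W=X+U,$$
and the function $M_U(z)=\E e^{z^TU}$ is known.

The lifetime is not seen either. A subject is inspected at the points of a finite random set $\mathcal C\subset(0,\tau]$, and the data are $n$ independent copies of
$$\big(W,\ \mathcal C,\ (I_{\{T>t\}})_{t\in\mathcal C}\big).$$
Throughout, $(T,X)$, $U$ and $\mathcal C$ are independent. A one-point set $\mathcal C$ gives current status data. A nonrandom set gives grouped data, such as lifetimes recorded in whole months.

Either imperfection alone leaves the rate $n^{-1/2}$ intact. Without measurement errors, grouped data were treated by Prentice and Gloeckler \cite{PG} and current status data by Huang \cite{Huang}. With measurement errors and right censoring, the corrected score of Nakamura \cite{Nak} gives an asymptotically normal estimator whatever the law $P_X$, under moment conditions (Kong and Gu \cite{KG}). The same is true for the corrected likelihood of Augustin \cite{Aug}, see \cite{KBFU,ChK}, and Kukush and Chernova \cite{KC} extended this to an unbounded set of baseline hazards. These corrections use the exact failure times: the log-likelihood is then a linear combination of $X$ and $e^{\beta^TX}$, and both have simple unbiased estimators.

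For interval-censored lifetimes with measurement errors, the methods of Song and Ma \cite{SM} and Wen, Huang and Chen \cite{WHC} rest on a model for $P_X$. Wen and Chen \cite{WC} avoid such a model, but their conditional score is tied to proportional odds. Upper bounds for general nonlinear errors-in-variables regression are given by Butucea and Taupin \cite{BT}. For the interval-censored Cox model with unspecified $P_X$, we know of no published $\sqrt n$-consistent estimator, and of no lower bound that excludes one.

We show that the answer depends on the inspection design. For a fixed grid, a bounded scalar covariate, $\beta\ne0$ and normal errors, we find the logarithmic asymptotics of the minimax risk, including the constant. The risk decays more slowly than every power of $n$. The reason is that an unbiased estimating function would give an identity
$$\sum_jG_j(x)\exp\big(-\Lambda(t_j)e^{\beta x}\big)\equiv0$$
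with entire functions $G_j$ of finite order, and Borel's theorem \cite{Borel} allows only the trivial one. We determine how closely this identity can hold with polynomial $G_j$, and this gives both the lower and the upper bound. We then show, under exponential moment conditions, that the rate $n^{-1/2}$ returns if the inspection time has a continuous positive density, or if the mesh of the grid is $o(1/\log n)$.

Several tools are borrowed. Lemma~\ref{L1} is a quantitative form of the Wronskian argument of Cartan \cite{Cartan}. Lemma~\ref{L2} is modelled on the duality between the two types of Hermite--Pad\'e approximation (Mahler \cite{Mahler}). Lower bounds by matching moments of normal mixtures go back to \cite{LNS,CL}. Unbiased estimation of powers of $X$ is discussed in \cite{Stef}, and fitting a mixing law to such estimates is studied in \cite{WY}.

Section 2 deals with a fixed grid. Section 3 contains the two asymptotically normal estimators, and Section 4 lists what remains open.

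\section{Minimax rate on a fixed grid}

In this section $m=1$, and the following conditions hold.
\begin{enumerate}
\item[(i)] The points $0<t_1<\dots<t_J\le\tau$ and the law of $\mathcal C\subset\{t_1,\dots,t_J\}$ are fixed, and $\Prob(t_j\in\mathcal C)>0$ for each $j$.
\item[(ii)] $U\sim N(0,\sigma^2)$ with known $\sigma>0$.
\item[(iii)] $P_X$ belongs to the class $\mathcal P$ of laws on $[-1,1]$ with variance at least $v_0$, where $0<v_0<1/3$.
\item[(iv)] $\beta$ belongs to a nondegenerate compact interval $\Theta_\beta$ that does not contain $0$. The vector $s$ with entries $s_j=\Lambda(t_j)$ belongs to a nonempty compact set $\Theta_s\subset\{0<s_1<\dots<s_J\}$.
\end{enumerate}
Put $\Theta=\Theta_\beta\times\Theta_s$, $t_0=s_0=0$, and
$$e_j(x)=\exp(-s_je^{\beta x}),\quad 0\le j\le J,\qquad\quad \gamma_n=\frac{\log n\,\log\log\log n}{\log\log n}.$$

Let $h_k(w)=\E(w+\mathrm{i}U)^k$ be the Hermite polynomials. For $|x|\le1$,
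\begin{equation}\label{herm}
\E h_k(x+U)=x^k,\qquad \E h_k^2(x+U)=\sum_{l=0}^k\binom kl^2l!\,\sigma^{2l}x^{2k-2l}\le k!\,(1+\sigma)^{2k}.
\end{equation}
Let $\hat\mu_{jk}$ be the average of $h_k(W_i)I_{\{T_i>t_j\}}$ over the subjects inspected at $t_j$. For $j=0$ all subjects are used, and an empty average is $0$.

\begin{ozn}\label{D1}
Fix $\varepsilon\in(0,1)$ and put $\bar d=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. The estimator $(\hat\beta^{(1)}_n,\hat s_n,\hat P_n)$ minimizes, up to $1/n$, the function
$$\max_{0\le j\le J,\ 0\le k\le\bar d}\Big|\hat\mu_{jk}-\int x^ke_j(x)\,P(dx)\Big|$$
over $(\beta,s)\in\Theta$ and all probability laws $P$ on $[-1,1]$.
\end{ozn}
A measurable version is obtained by searching through a countable dense set.

\begin{thm}\label{T1}
Under conditions (i) to (iv), as $n\to\infty$,
\begin{equation}\label{rate}
\inf_{\tilde\beta_n}\ \sup_{(\beta,s)\in\Theta,\ P_X\in\mathcal P}\E|\tilde\beta_n-\beta|=\exp\{-(J+1+o(1))\gamma_n\},
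\end{equation}
where the infimum is over all estimators. The estimator $\hat\beta_n^{(1)}$ attains this rate with $J+1$ replaced by a constant that tends to $J+1$ as $\varepsilon\to0$.

The lower bound remains valid if $\lambda$ is known and the density of $X$ is confined to an arbitrarily small uniform neighbourhood of a given density on $[-1,1]$ that is bounded away from zero.
\end{thm}

Since $\gamma_n=o(\log n)$, the risk \eqref{rate} is $n^{-o(1)}$.

The proof needs two lemmas. We write $|\varphi|_\rho$ for the maximum of $|\varphi|$ on the complex disc $|x|\le\rho$. The letter $c$ denotes positive constants that may change from line to line. These constants, and the thresholds implied by ``large $d$'', are uniform over $\Theta$. For an integer $d$ put
$$R=\frac{\log d}{D_1},\qquad D_1=\max_{\beta\in\Theta_\beta}|\beta| .$$
For $|x|\le R$ we have $|e^{\beta x}|\le d$, and so $e^{-cd}\le|e_j(x)|\le e^{cd}$.

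\begin{lem}\label{L1}
For each $\eta>0$ there is $c$ such that the following holds for large $d$. If $G_0,\dots,G_J$ are polynomials of degree at most $k\le d$, $H=\sum_jG_je_j$ and $1\le\rho\le R$, then
\begin{equation}\label{key}
\max_j|G_j|_R\le e^{cd}\,(R/\rho)^{(J+1)k+\eta d}\,|H|_\rho .
\end{equation}
\end{lem}

\begin{proof}
1. Delete the zero polynomials, and suppose that $q\ge1$ polynomials remain. Put $f_j=G_je_j$ and
$$L=\det\big(f_j^{(l)}/f_j\big),\qquad l=0,\dots,q-1 .$$
The function $L\prod_jG_j$ is entire. Call $x$ \emph{regular} if its distance to every zero of $\prod_jG_j$ is at least $d^{-2}$. At a regular point $|G_j^{(l)}/G_j|\le d^{3l}$, and the Leibniz rule gives
\begin{equation}\label{logder}
\frac{f_j^{(l)}}{f_j}=(-s_j\beta e^{\beta x})^l+O\big(d^3(d^3+|e^{\beta x}|)^{l-1}\big),\qquad 1\le l\le J .
\end{equation}

Given $a_1,\dots,a_p\in\mathbb C$, every real interval of length $\ell\ge1$ contains a regular point $x$ with
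\begin{equation}\label{select}
\prod_i|x-a_i|\ge(e^{-4}\ell)^p .
\end{equation}
Indeed, the integral of $\sum_i\log^+(\ell/|x-a_i|)$ over $\R$ is at most $2\ell p$. By Markov's inequality, \eqref{select} holds on at least half of the interval, while the nonregular real points have measure at most $2(J+1)/d$.

2. We find a regular point near the origin where $L$ is not too small. Put $\kappa=4D_1/\min_{\Theta_\beta}|\beta|$. Let $N\ge4\kappa+8$ be a constant to be chosen below; from now on $c$ may depend on $N$. Take $r\in[NR,2NR]$ such that all points of the circle $|x|=r$ are regular. For $|a|<r$ let
$$b_a(x)=\frac{r(x-a)}{r^2-\bar ax},\qquad\text{so that}\quad \frac{|x-a|}{2r}\le|b_a(x)|\le1\quad\text{for }|x|\le r .$$
Let $B_j$ be the product of $b_a$ over the zeros of $G_j$ in $|x|<r$, with multiplicities. Put $B=\prod_jB_j$ and $F=LB$. The function $F$ is holomorphic on $|x|\le r$. By \eqref{logder} and the maximum principle, $|F|_r\le d^{c_1}$, where $c_1>0$ depends on $N$.

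Apply \eqref{select} to the zeros of $B$ and to the interval on which $\beta x>0$ and $\kappa R\le|x|\le(\kappa+1)R$. We get a regular point $x_1$ with $|x_1|\le r/2$ and $e^{\beta x_1}\ge d^4$. Divide row $l$ of $L(x_1)$ by $(\beta e^{\beta x_1})^l$. By \eqref{logder}, the result is within $O(1/d)$ of the Vandermonde determinant of the distinct numbers $-s_j$. Hence $|L(x_1)|\ge1$ for large $d$ (if $q=1$ then $L\equiv1$), and
\begin{equation}\label{Fx1}
|F(x_1)|\ge(4e^4N)^{-(J+1)k}.
\end{equation}

Let $a_1,\dots,a_p$ be the zeros of $F$ in $|x|\le R$. Write $F=d^{c_1}F_1\prod_ib_{a_i}$, so that $|F_1|_r\le1$. Since $|b_{a_i}(x_1)|\le(2\kappa+4)/N$, inequality \eqref{Fx1} gives
$$p\log\frac N{2\kappa+4}\le(J+1)k\log(4e^4N)+c_1\log d .$$
The ratio of the first two logarithms tends to $1$ as $N\to\infty$. So we can fix $N$ such that, for large $d$,
$$p\le(J+1)k+\eta d .$$

Inequality \eqref{Fx1} also gives $|F_1(x_1)|\ge e^{-cd}$. Hadamard's three circles theorem with radii $R/2$, $|x_1|$, $r$ yields $|F_1|_{R/2}\ge e^{-cd}$. The function $-\log|F_1|$ is nonnegative and harmonic in $|x|<R$. By Harnack's inequality, $|F_1(x)|\ge e^{-cd}$ for all $|x|\le R/2$.

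Now apply \eqref{select} to $a_1,\dots,a_p$ and $[-\rho/2,\rho/2]$. We get a regular point $x_0$ of this interval with
\begin{equation}\label{Fx0}
|F(x_0)|\ge e^{-cd}(\rho/R)^{(J+1)k+\eta d}.
\end{equation}

3. Solve the equations $\sum_j(f_j^{(l)}/f_j)f_j=H^{(l)}$, $0\le l<q$, for the values $f_j(x_0)$ by Cramer's rule. By \eqref{logder} and Cauchy's estimates,
$$|f_j(x_0)L(x_0)|\le d^{c}\,|H|_\rho .$$
Since $|e_j(x_0)|\ge e^{-cd}$ and $|B|\le|B_j|$, it follows that
$$|(G_j/B_j)(x_0)|\;|F(x_0)|\le e^{cd}|H|_\rho .$$
The function $G_j/B_j$ is a polynomial of degree at most $k$ without zeros in $|x|<r$. Therefore
$$|G_j|_R\le|G_j/B_j|_R\le3^k|(G_j/B_j)(x_0)| .$$
Together with \eqref{Fx0}, this proves \eqref{key}.
\end{proof}

The next lemma says that sums $\sum_jG_je_j$ with $\deg G_j\le d$ approximate holomorphic functions almost as well as polynomials of degree $(J+1)d$.

\begin{lem}\label{L2}
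Let $\varepsilon\in(0,1)$ and $M=\lfloor(J+1-\varepsilon)d\rfloor$. There is $c$ such that the following holds for large $d$. If $\varphi$ is holomorphic on $|x|\le R$ and real on the real axis, then there are real polynomials $G_j$ of degree at most $d$ with
$$|G_j|_R\le e^{cd}|\varphi|_R,\qquad \Big|\varphi-\sum_jG_je_j\Big|_1\le e^{cd}R^{-M}|\varphi|_R .$$
\end{lem}

\begin{proof}
1. Put $y=x/R$. Let $\Jet\varphi\in\R^M$ be the vector of Taylor coefficients of $\varphi$ at $y^0,\dots,y^{M-1}$. Its Euclidean norm is at most $|\varphi|_R$. We claim that every unit vector $u\in\R^M$ satisfies
\begin{equation}\label{adj}
\delta:=\max_{0\le i\le d,\ 0\le j\le J}|\langle u,\Jet(y^ie_j)\rangle|\ge e^{-cd}.
\end{equation}
This is a lower bound for the adjoint of the linear map that takes the coefficients of $(G_j)$ in the variable $y$ to $\Jet(\sum_jG_je_j)$. So the map has a right inverse of norm at most $e^{cd}$. We obtain polynomials with $|G_j|_R\le e^{cd}|\varphi|_R$ such that $\varphi-\sum_jG_je_j$ vanishes at $0$ to order $M$. The Schwarz lemma then gives the assertion.

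2. It remains to prove \eqref{adj}. We may assume $\delta\sqrt{d+1}\le1/2$. Fix $\alpha$ with
$$\frac{\varepsilon}{J+1}<\alpha<\frac\varepsilon J,$$
and put $a=\lfloor\alpha d\rfloor$ and $k=d-a$.

Since $e_0=1$, we have $|u_l|\le\delta$ for $l\le d$. Replace these entries by zeros and call the result $\tilde u$. Then $\|u-\tilde u\|\le\delta\sqrt{d+1}$ and $\|\tilde u\|\ge1/2$. For $0\le i\le a$ let $\tilde u^{(i)}\in\R^M$ have entries $\tilde u_{l+i}$, with zeros for $l+i\ge M$. Thus
$$\langle\tilde u^{(i)},\Jet\varphi\rangle=\langle\tilde u,\Jet(y^i\varphi)\rangle .$$

Because $a\le d$, the vector $\sum_iz_i\tilde u^{(i)}$ contains all the coefficients of the product $(\sum_iz_iy^{-i})(\sum_l\tilde u_ly^l)$. The Mahler measure $\mathcal M$ is multiplicative, and the Euclidean norm of the coefficients of a polynomial $P$ lies between $\mathcal M(P)$ and $2^{\deg P}\mathcal M(P)$. Hence
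\begin{equation}\label{shift}
\Big\|\sum_iz_i\tilde u^{(i)}\Big\|\ge2^{-a-M-1}\|z\|,\qquad z\in\R^{a+1}.
\end{equation}
In particular, the span of the $\tilde u^{(i)}$ has codimension $M-a-1$. This is less than $(J+1)(k+1)$, since $J\alpha<\varepsilon$. Therefore there are real polynomials $G_j$ of degree at most $k$, with $\max_j|G_j|_R=1$, such that $H=\sum_jG_je_j$ satisfies $\Jet H=\sum_iz_i\tilde u^{(i)}$ for some $z$.

For $i\le a$, the polynomials $y^iG_j$ have degree at most $d$ and coefficients bounded by $1$. Also $|H|_R\le e^{cd}$. So
$$|\langle\tilde u^{(i)},\Jet H\rangle|\le|\langle u,\Jet(y^iH)\rangle|+\|u-\tilde u\|\,|H|_R\le e^{cd}\delta .$$
It follows that $\|\Jet H\|^2\le e^{cd}\delta\|z\|$, and then $\|\Jet H\|\le e^{cd}\delta$ by \eqref{shift}.

For fixed $\theta\in(0,1/2)$ this gives $|H|_{\theta R}\le e^{cd}(\delta+\theta^M)$. Apply Lemma~\ref{L1} with $\rho=\theta R$ and $\eta=((J+1)\alpha-\varepsilon)/3>0$:
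$$1\le e^{cd}\,\theta^{-(J+1)k-\eta d}\,(\delta+\theta^M),$$
where $c$ does not depend on $\theta$. For large $d$ we have $M-(J+1)k-\eta d\ge\eta d$. If $\theta$ is a small enough constant, the term containing $\theta^M$ is at most $1/2$, and \eqref{adj} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
We use repeatedly that if $d\sim b\log n/\log\log n$ with $b>0$, then
\begin{equation}\label{asym}
\log d!\sim b\log n,\qquad d\log R\sim b\gamma_n,\qquad d=o(\gamma_n).
\end{equation}

1. \emph{Lower bound.} Fix $\eta\in(0,1)$ and put $d=\lceil(1+\eta)\log n/\log\log n\rceil$. Let $H=\sum_jG_je_j$ with $\deg G_j\le d$. On the unit disc, $H$ differs from its Taylor polynomial $P$ of degree $(J+3)d$ by at most $e^{cd}R^{-(J+3)d}\max_j|G_j|_R$. Expansion in Legendre polynomials shows that $|P|_1\le e^{cd}\int_{-1}^1|P|\,dx$. Hence
$$|H|_1\le e^{cd}\Big(\int_{-1}^1|H|\,dx+R^{-(J+3)d}\max_j|G_j|_R\Big).$$
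Insert this in \eqref{key} with $\rho=1$ and $k=d$. Since $R\to\infty$, the last term is absorbed by the left side, and
\begin{equation}\label{keyreal}
\max_j|G_j|_R\le A_d\int_{-1}^1|H|\,dx,\qquad A_d:=e^{cd}R^{(J+1+\eta)d}.
\end{equation}

Fix $s\in\Theta_s$, an interior point $\beta$ of $\Theta_\beta$, and a density $f$ on $[-1,1]$ bounded away from zero. Put $\beta'=\beta+1/(dA_d)$. Below, $\tilde e_j$ denotes the function $e_j$ built from $(\beta',s)$. For real polynomials $G_j$ of degree at most $d$, consider the functional
$$\sum_jG_j\tilde e_j\ \longmapsto\ \int_{-1}^1\sum_jG_j(e_j-\tilde e_j)f\,dx .$$
We have $|e_j-\tilde e_j|\le c/(dA_d)$ on $[-1,1]$. By \eqref{keyreal} for $(\beta',s)$, the functional is well defined on a subspace of $L_1[-1,1]$ and has norm at most $c/d$. By the Hahn--Banach theorem it is represented by a function $g$ with $\sup|g|\le c/d$. Thus $\tilde f=f+g$ satisfies
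\begin{equation}\label{match}
\int_{-1}^1x^k\tilde e_j\tilde f\,dx=\int_{-1}^1x^ke_jf\,dx,\qquad 0\le k\le d,\quad 0\le j\le J .
\end{equation}
The case $j=k=0$ shows that $\tilde f$ is a density for large $n$. If $f$ is the uniform density, then both laws belong to $\mathcal P$.

We may reveal to the statistician which of the $J+1$ cells of the grid contains $T$, because the data can be simulated from this cell and $W$. Let $\phi$ be the density of $U$ and put $e_{J+1}=0$. Under $(\beta,s,f)$, the cell and $W$ have the joint density
$$q_j(w)=\int_{-1}^1\phi(w-x)\,(e_j-e_{j+1})(x)\,f(x)\,dx,\qquad 0\le j\le J .$$
Let $\tilde q_j$ be the same density under $(\beta',s,\tilde f)$. Since $\phi(w-x)+\phi(w+x)\ge2\phi(w)e^{-x^2/(2\sigma^2)}$, we have $q_j\ge\phi/c$. Next,
$$\frac{\phi(w-x)}{\phi(w)}=\sum_{k\ge0}\frac{h_k(w)x^k}{\sigma^{2k}k!},$$
and the $h_k$ are orthogonal in $L_2(\phi)$ with squared norms $\sigma^{2k}k!$. By \eqref{match} and \eqref{asym},
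$$\sum_j\int\frac{(\tilde q_j-q_j)^2}{q_j}\,dw\le c\sum_{k>d}\frac1{\sigma^{2k}k!}=o(1/n).$$
So the total variation distance between the two laws of the sample tends to $0$. For large $n$, every estimator has risk at least $(\beta'-\beta)/4$ under one of them. By \eqref{asym},
$$\beta'-\beta=\exp\{-((J+1+\eta)(1+\eta)+o(1))\gamma_n\}.$$
Since $\eta$ is arbitrary, this proves the lower bound in \eqref{rate} and the last assertion of the theorem.

2. \emph{Upper bound.} Let $(\beta,s,P_X)$ be the true parameters. Write $(\beta',s',P')$ for the estimator of Definition~\ref{D1}, and now let $\tilde e_j$ be built from $(\beta',s')$. Put
$$\delta=\max_{0\le j\le J,\ k\le\bar d}\Big|\int x^k\tilde e_j\,dP'-\int x^ke_j\,dP_X\Big| .$$
By definition, $\delta\le2\max_{j,k}|\hat\mu_{jk}-\int x^ke_j\,dP_X|+1/n$. From (i), \eqref{herm} and $\bar d\,!\le n^{1-\varepsilon}$ we get
\begin{equation}\label{Edelta}
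\E\delta\le e^{c\bar d}n^{-\varepsilon/2}.
\end{equation}

Put $d=\lfloor\bar d/(1+2\varepsilon)\rfloor$ and $a=\lceil\varepsilon d\rceil$, so that $d+a\le\bar d$ for large $n$. For $1\le j\le J$ let
$$p_j(x)=(\beta-\beta')x+\log(s_j/s_j'),\qquad\text{and put}\quad \Delta=|\beta-\beta'|+\sum_{j\ge1}|\log(s_j/s_j')| .$$
Write
$$\sum_{j\ge1}p_j\tilde e_j=P+(x/R)^a\varphi,$$
where $P$ is the Taylor polynomial of degree less than $a$. Cauchy's estimates give $|P|_R+|\varphi|_R\le e^{cd}\Delta$. Let $G_j$ be the polynomials of Lemma~\ref{L2} for $\varphi$ and the parameter $(\beta',s')$. Define
$$Q_0=-P-(x/R)^aG_0,\qquad Q_j=p_j-(x/R)^aG_j\quad(j\ge1),\qquad H=\sum_{j\ge0}Q_j\tilde e_j .$$
The $Q_j$ have degree at most $\bar d$ and coefficients bounded by $e^{cd}\Delta$. On $[-1,1]$,
$$|H|\le e^{cd}R^{-M}\Delta,\qquad |Q_j-p_j|\le e^{cd}R^{-a}\Delta=o(1)\Delta\quad(j\ge1).$$
Since $e_0=\tilde e_0$, we have the identity
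$$\sum_{j\ge1}\int Q_j(\tilde e_j-e_j)\,dP_X=\int H\,d(P_X-P')+\sum_{j\ge0}\Big(\int Q_j\tilde e_j\,dP'-\int Q_je_j\,dP_X\Big).$$
Its right side is at most $e^{cd}(R^{-M}+\delta)\Delta$.

For the left side, note that the derivative of $\exp(-e^u)$ is negative and bounded away from zero on compact sets. So on $[-1,1]$ we have $p_j(\tilde e_j-e_j)\ge p_j^2/c$ and $|\tilde e_j-e_j|\le c\Delta$. By (iii), $\sum_j\int p_j^2\,dP_X\ge\Delta^2/c$. Hence the left side is at least $\Delta^2/c$ for large $n$, and
$$\Delta\le e^{cd}(R^{-M}+\delta).$$
Now \eqref{asym} and \eqref{Edelta} give, uniformly in the true parameters,
$$\E\Delta\le\exp\Big\{-\Big(\frac{(J+1-\varepsilon)(1-\varepsilon)}{1+2\varepsilon}+o(1)\Big)\gamma_n\Big\}.$$
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

The same rate governs the effect of an exactly recorded binary treatment when $X$ is a confounder. Suppose that both groups have fixed positive probabilities, that each satisfies (i) to (iv) with its own law of $X$, and that the vectors $s$ of the two groups differ by a factor $e^{\vartheta}$, with $\vartheta$ ranging over an interval. Part 2 of the proof estimates $\log s_1$ in each group, and hence $\vartheta$. Part 1 uses only a bound on $|e_j-\tilde e_j|$, so it also applies to a change of $\vartheta$ within the treated group.

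\section{Construction of asymptotically normal estimators}

Now $m$ is arbitrary, $(\lambda_0,\beta_0)$ are the true parameters, and $\Lambda_0$ is the true cumulative hazard. Conditions (i) to (iv) are replaced by the following ones; the moment conditions are those of \cite{KC}.
\begin{enumerate}
\item[(v)] $\Theta_\beta\subset\R^m$ is compact and convex, and $\beta_0$ lies in its interior.
\item[(vi)] $\E U=0$, the matrix $\Cov(X)$ is positive definite, and $\E e^{2D\|U\|}+\E e^{2D\|X\|}<\infty$ for some $D>D_1:=\max_{\Theta_\beta}\|\beta\|$.
\item[(vii)] $\lambda_0$ is continuous and positive on $[0,\tau]$.
\end{enumerate}
The estimators use neither a bound nor a Lipschitz constant for $\lambda_0$.

Below, $\nabla$ acts on the vector argument. Put
$$K(s,z)=\E\exp\big(z^TX-se^{\beta_0^TX}\big),\qquad S(t,z)=K(\Lambda_0(t),z),\qquad E(t)=\nabla\log S(t,\beta_0),$$
$$e(t,z)=I_{\{T>t\}}\frac{e^{z^TW}}{M_U(z)}-S(t,z).$$
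Then $\E e(t,z)=0$. The function $K$ is analytic in $s>0$, and for $\|z\|\le D_1$
\begin{equation}\label{ode}
\partial_sK(s,z)=-K(s,z+\beta_0).
\end{equation}
Let $w\ge0$, $w\not\equiv0$, be a $C^1$ weight with compact support in $(0,\tau)$. Define
\begin{equation}\label{Q}
Q(\beta)=-\int w(t)\big[\beta^T\partial_t\nabla S(t,0)-\log S(t,\beta)\,\partial_tS(t,0)\big]dt .
\end{equation}
This is the limit of the weighted corrected partial log-likelihood \cite{Nak,KG}, written through $S$ alone. By \eqref{ode},
$$\nabla Q(\beta_0)=0,\qquad -\nabla^2Q(\beta)=\int w(t)\lambda_0(t)S(t,\beta_0)\,\nabla^2\log S(t,\beta)\,dt .$$
The matrix $\nabla^2\log S(t,\beta)$ is the covariance matrix of $X$ under a law equivalent to $P_X$, so $Q$ is strongly concave on $\Theta_\beta$. Put $\Gamma=-\nabla^2Q(\beta_0)$ and
$$\psi(t)=w'(t)\nabla e(t,0)-(wE)'(t)\,e(t,0)-w(t)\lambda_0(t)\big[\nabla e(t,\beta_0)-E(t)e(t,\beta_0)\big].$$

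Each of our estimators maximizes over $\Theta_\beta$ an empirical version $Q_n$ of \eqref{Q}, and takes a fixed value if $Q_n$ is undefined. It will be enough to check that
\begin{equation}\label{two}
\sup_{\Theta_\beta}\|\nabla^2Q_n-\nabla^2Q\|\xrightarrow{\Prob}0,\qquad \sqrt n\,\nabla Q_n(\beta_0)\xrightarrow{d}N_m(0,\Sigma).
\end{equation}
Indeed, with probability tending to one $Q_n$ is then strongly concave, and its maximizer lies within $c\|\nabla Q_n(\beta_0)\|$ of $\beta_0$, hence in the interior of $\Theta_\beta$. Taylor's formula gives the limit law $N_m(0,\Gamma^{-1}\Sigma\Gamma^{-1})$.

\subsection*{One inspection at a continuously distributed time}
\begin{enumerate}
\item[(viii)] $\mathcal C=\{C\}$, and on some interval $[\tau_1,\tau_2]\subset(0,\tau]$ the law of $C$ has a continuous positive density $g$, which need not be known.
\end{enumerate}
If a subject has several inspections, one of them may be used as $C$.

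Take $w$ with support in $(\tau_1,\tau_2)$. Split $[\tau_1,\tau_2]$ into bins of equal length $h=h_n$, where
$$nh^3\to\infty,\qquad nh^4\to0 .$$
Let $t_j$ be the right end of bin $j$ and $w_j=w(t_j)$. Let $\hat S_j(z)$ be the average of $I_{\{T_i>C_i\}}e^{z^TW_i}/M_U(z)$ over the subjects with $C_i$ in bin $j$.

\begin{ozn}
The estimator $\hat\beta_n^{(2)}$ maximizes over $\Theta_\beta$ the function
\begin{multline*}
Q_n(\beta)=\sum_jw_j\Big[\beta^T\big(\nabla\hat S_j(0)-\nabla\hat S_{j+1}(0)\big)\\
-\big(\hat S_j(0)-\hat S_{j+1}(0)\big)\frac{\log\hat S_j(\beta)+\log\hat S_{j+1}(\beta)}2\Big].
\end{multline*}
\end{ozn}

\begin{thm}\label{T2}
Under conditions (v) to (viii),
$$\sqrt n(\hat\beta_n^{(2)}-\beta_0)\xrightarrow{d}N_m(0,\Gamma^{-1}\Sigma\Gamma^{-1}),\qquad \Sigma=\int_{\tau_1}^{\tau_2}\frac{\Cov\,\psi(t)}{g(t)}\,dt .$$
\end{thm}

\begin{proof}
1. Let $n_j$ be the number of subjects in bin $j$, and let $\bar s_j$ be the average of their values $\Lambda_0(C_i)$. Since $nh^2\to\infty$, Chebyshev's inequality and the union bound give, uniformly in $j$,
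\begin{equation}\label{bins}
n_j=nh\,(g(t_j)+o_{\Prob}(1)),\qquad \bar s_{j+1}-\bar s_j=h\,(\lambda_0(t_j)+o_{\Prob}(1)).
\end{equation}
We argue conditionally on the $C_i$, on events of probability tending to one where these remainders tend to zero.

Put $\xi_j(z)=\hat S_j(z)-K(\bar s_j,z)$. Let $\eta_j$ be the largest absolute value of $\xi_j$ and its derivatives of order at most two on $\|z\|\le D_1$. The $\xi_j$ are independent. Their means, with all derivatives in $z$, are $O(h^2)$, because the linear term in the expansion of $K(\Lambda_0(C_i),z)$ about $\bar s_j$ averages to zero. By (vi) and the Sobolev embedding on the ball, $\E\eta_j^2\le c/(nh)$. Consequently
\begin{equation}\label{eta}
\sum_j\eta_j^2=O_{\Prob}\big(1/(nh^2)\big)=o_{\Prob}(1).
\end{equation}
In particular, all $\hat S_j$ are bounded away from zero with probability tending to one.

2. Let $\varphi_j$ be the gradient or the Hessian of $\log K(\bar s_j,\beta)$, and let $\varphi_j+\zeta_j$ be the same derivative of $\log\hat S_j(\beta)$. Then $\|\zeta_j\|\le c\eta_j$. Abbreviate $u_j=K(\bar s_j,0)$, $\xi_j=\xi_j(0)$ and $\bar\varphi_j=(\varphi_j+\varphi_{j+1})/2$. Summation by parts gives
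\begin{multline}\label{parts}
\sum_jw_j\big(\hat S_j(0)-\hat S_{j+1}(0)\big)\Big(\bar\varphi_j+\frac{\zeta_j+\zeta_{j+1}}2\Big)\\
=\sum_jw_j(u_j-u_{j+1})\bar\varphi_j+\sum_j(a_j\xi_j+b_j\zeta_j)\\
+\frac12\sum_j(w_j-w_{j-1})\xi_j\zeta_j+\frac12\sum_jw_j(\xi_j\zeta_{j+1}-\xi_{j+1}\zeta_j),
\end{multline}
where the coefficients
$$a_j=w_j\bar\varphi_j-w_{j-1}\bar\varphi_{j-1},\qquad b_j=\tfrac12\big[w_j(u_j-u_{j+1})+w_{j-1}(u_{j-1}-u_j)\big]$$
are $O(h)$. For the Hessian, the left side is $-\nabla^2Q_n(\beta)$. The first sum on the right tends to $-\nabla^2Q(\beta)$, and the others are $o_{\Prob}(1)$ by \eqref{eta}, uniformly in $\beta$. This is the first relation in \eqref{two}.

3. Now let $\varphi_j$ be the gradient at $\beta_0$. By \eqref{ode}, the part of $\nabla Q_n(\beta_0)$ that contains no $\xi_j(\cdot)$ equals
$$\sum_jw_j\int_{\bar s_j}^{\bar s_{j+1}}\big(\nabla\log K(s,\beta_0)-\bar\varphi_j\big)K(s,\beta_0)\,ds .$$
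Each integral is $O(h^3)$ by the trapezoidal rule, so the sum is $O(h^2)=o(n^{-1/2})$.

We have $\zeta_j=\zeta_j^0+O(\eta_j^2)$, where
$$\zeta_j^0=\frac{\nabla\xi_j(\beta_0)-\varphi_j\xi_j(\beta_0)}{K(\bar s_j,\beta_0)} .$$
In \eqref{parts}, drop the sum of the products $\xi_j\zeta_j$ and replace $\zeta_j$ by $\zeta_j^0$. By independence of the bins, the error is at most
$$ch\sum_j\eta_j^2+c\sum_j(\eta_j\eta_{j+1}^2+\eta_j^2\eta_{j+1})=O_{\Prob}\big((nh)^{-1}+h^{-1}(nh)^{-3/2}\big)=o_{\Prob}(n^{-1/2}).$$
The last sum in \eqref{parts} now has $1$-dependent terms. Its mean is $O(h^3)$ and its variance is $O(n^{-2}h^{-3})=o(1/n)$. Therefore
$$\nabla Q_n(\beta_0)=\sum_j\big[(w_j-w_{j-1})\nabla\xi_j(0)-a_j\xi_j(0)-b_j\zeta_j^0\big]+o_{\Prob}(n^{-1/2}).$$

The conditional mean of this sum is $O(h^2)$. By \eqref{bins}, its three coefficients divided by $h$ approach, uniformly in $j$, the values at $t_j$ of $w'$, $(wE)'$ and $w\lambda_0S(\cdot,\beta_0)$. Let $\psi_i$ be the copy of $\psi$ for subject $i$. The centred sum differs from $n^{-1}\sum_i\psi_i(C_i)/g(C_i)$ by a term with conditional mean zero and conditional variance $o(1/n)$; the terms with $C_i\notin[\tau_1,\tau_2]$ are read as zero. The central limit theorem gives the second relation in \eqref{two}.
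\end{proof}

\subsection*{A grid with logarithmically small mesh}
\begin{enumerate}
\item[(ix)] Every subject is inspected at all points of a grid $0=t_0<t_1<\dots<t_{J}=\tau$, which depends on $n$. Its mesh $h_n=\max_j(t_j-t_{j-1})$ satisfies $h_n\log n\to0$.
\end{enumerate}
On such a grid the error of the trapezoidal rule can be far larger than $n^{-1/2}$. The remedy is to use the marginal survival probability $u=S(t,0)$ as the time scale. Define $\Psi$ by
$$\Psi(K(s,0),z)=K(s,z),\qquad\text{so that}\quad S(t,z)=\Psi(S(t,0),z).$$
Since $\partial_sK(s,0)<0$, the function $\Psi$ is analytic in $u\in(0,1)$, although $\lambda_0$ is merely continuous.

Fix a compact interval $I\subset(S(\tau,0),1)$ and a $C^1$ function $v\ge0$, $v\not\equiv0$, supported in the interior of $I$. For the weight $w(t)=v(S(t,0))$, substitution and integration by parts turn \eqref{Q} into
\begin{equation}\label{Qu}
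Q(\beta)=-\int_I\big[v'(u)\,\beta^T\nabla\Psi(u,0)+v(u)\log\Psi(u,\beta)\big]du .
\end{equation}
Put
$$\hat S(t,z)=\frac1n\sum_{i=1}^nI_{\{T_i>t\}}\frac{e^{z^TW_i}}{M_U(z)},\qquad \hat u_j=\hat S(t_j,0).$$
Sums over $j$ below run over the indices with $\hat u_j\in I$. By (ix), we can choose integers $k=k_n$ with
$$k_n/\log n\to\infty,\qquad k_n(h_n+n^{-1/2})\to0 .$$
Let $\pi_l$ be the Chebyshev polynomials of $I$, with $\max_I|\pi_l|=1$. For $\chi\in\{v,v'\}$, let $(a_j^\chi)$ be the solution of least Euclidean norm of the linear programme
$$\text{minimize}\quad\max_{l\le k}\Big|\int_I\chi\pi_l\,du-\sum_ja_j\pi_l(\hat u_j)\Big|\quad\text{subject to}\quad\sum_j|a_j|\le2\int_I|\chi|\,du .$$

\begin{ozn}
The estimator $\hat\beta_n^{(3)}$ maximizes over $\Theta_\beta$ the function
$$Q_n(\beta)=-\sum_j\big[a_j^{v'}\beta^T\nabla\hat S(t_j,0)+a_j^{v}\log\hat S(t_j,\beta)\big].$$
\end{ozn}

\begin{thm}\label{T3}
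Under conditions (v) to (vii) and (ix), with $w(t)=v(S(t,0))$,
$$\sqrt n(\hat\beta_n^{(3)}-\beta_0)\xrightarrow{d}N_m(0,\Gamma^{-1}\Sigma\Gamma^{-1}),\qquad\Sigma=\Cov\int_0^\tau\psi(t)\,dt .$$
\end{thm}

\begin{proof}
1. Put $\xi=\hat S-S$. We use two standard facts about empirical processes \cite{VW}, both valid under (vi). First, $\xi$ and its first two derivatives in $z$ tend to zero in probability, uniformly in $t\le\tau$ and $\|z\|\le D_1$. Second, for $z\in\{0,\beta_0\}$ the processes $\sqrt n\,\xi(\cdot,z)$ and $\sqrt n\,\nabla\xi(\cdot,z)$ converge weakly in the uniform norm to processes with continuous paths.

The function $S(\cdot,0)$ is Lipschitz. So every point of $I$ lies within $O_{\Prob}(h_n+n^{-1/2})=o_{\Prob}(1/k)$ of a node $\hat u_j$, uniformly over $I$.

2. Let $r>0$ be the distance from the support of $v$ to the ends of $I$. With probability tending to one, all polynomials $p$ of degree at most $k$ and all points $u_0$ in the support of $v$ satisfy
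\begin{equation}\label{sample}
|p(u_0)|\le2\max_j|p(\hat u_j)|+(3/4)^k\max_I|p| .
\end{equation}
(For equally spaced nodes, much finer bounds of this type are known \cite{Rakh}.) To see this, consider $\tilde p(u)=p(u)\big(1-(u-u_0)^2/r^2\big)^k$, and let $u_*$ maximize $|\tilde p|$ on $[u_0-r,u_0+r]$. If $|u_*-u_0|\ge r/2$, then $|\tilde p(u_*)|\le(3/4)^k\max_I|p|$. Otherwise use Bernstein's inequality, which gives $|\tilde p'(u)|\le(6k/r)|\tilde p(u_*)|$ for $|u-u_0|\le3r/4$. At a node within $r/(12k)$ of $u_*$ we then have $|p|\ge|\tilde p|\ge|\tilde p(u_*)|/2$. Since $|p(u_0)|\le|\tilde p(u_*)|$, both cases give \eqref{sample}.

Thus the functional $p\mapsto\int\chi p\,du$ is dominated by a sum of two seminorms. By the Hahn--Banach theorem it is a sum of two functionals, each dominated by one of them. So the value of the linear programme is at most $(3/4)^k\int|\chi|\,du$. The weights $a_j^\chi$ have bounded total mass, and we obtain two properties of the quadrature error
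$$\int_I\chi\Phi\,du-\sum_ja_j^\chi\Phi(\hat u_j).$$
\begin{enumerate}
\item[(a)] It tends to zero uniformly over $\Phi$ in any compact subset of $C(I)$, by the Weierstrass theorem.
\item[(b)] It is $O(e^{-k/c})=o(n^{-1/2})$ if $\Phi$ is analytic near $I$, because the Chebyshev coefficients of $\Phi$ decrease geometrically.
\end{enumerate}
Property (a), formula \eqref{Qu} and part 1 give the first relation in \eqref{two}.

3. Regard functions of $t$ as functions of $u=S(t,0)$, and put $u_j=S(t_j,0)$. By \eqref{ode}, $\partial_u\nabla\Psi(u,0)=E$. Since $\hat u_j-u_j=\xi(t_j,0)$, Taylor's formula gives, uniformly in $j$,
\begin{align*}
\nabla\hat S(t_j,0)&=\nabla\Psi(\hat u_j,0)+Z_1(u_j)+O_{\Prob}(1/n),\\
\nabla\log\hat S(t_j,\beta_0)&=\nabla\log\Psi(\hat u_j,\beta_0)+Z_2(u_j)+O_{\Prob}(1/n),
\end{align*}
where
$$Z_1=\nabla\xi(t,0)-E\,\xi(t,0),\qquad Z_2=\frac{\nabla\xi(t,\beta_0)-E\,\xi(t,\beta_0)}{S(t,\beta_0)}-\partial_uE\ \xi(t,0).$$
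By (b), the leading terms contribute $\nabla Q(\beta_0)+o(n^{-1/2})=o(n^{-1/2})$ to $\nabla Q_n(\beta_0)$.

The processes $\sqrt nZ_1$ and $\sqrt nZ_2$ converge weakly to continuous limits near $I$. Hence we may replace $u_j$ by $\hat u_j$ in their arguments, and then, by (a), replace the sums by integrals. Both steps cost $o_{\Prob}(n^{-1/2})$. Returning to the variable $t$, we get
$$\nabla Q_n(\beta_0)=-\int_I(v'Z_1+vZ_2)\,du+o_{\Prob}(n^{-1/2})=\frac1n\sum_{i=1}^n\int_0^\tau\psi_i(t)\,dt+o_{\Prob}(n^{-1/2}).$$
The central limit theorem completes the proof.
\end{proof}

If $w$ is extended by zero beyond $\tau$, then
$$\int_0^\tau\psi(t)\,dt=w(T)\big(W-E(T)\big)-\frac{e^{\beta_0^TW}}{M_U(\beta_0)}\int_0^Tw\lambda_0\,\big(W-\nabla\log M_U(\beta_0)-E\big)\,dt .$$
This is the summand in the linear expansion of the $w$-weighted corrected score for exact lifetimes. So, for a given weight, grouping with mesh $o(1/\log n)$ leaves the limit law unchanged.

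\section{Conclusion}
For a bounded scalar covariate with nonzero effect and normal measurement error, recording lifetimes on a fixed grid of $J$ points changes the rate for $\beta$ from $n^{-1/2}$ to the minimax rate \eqref{rate}, which is slower than every power of $n$. Under conditions (v) to (vii), asymptotically normal estimation without a model for the covariate is possible again if the inspection time has a continuous positive density, or if the mesh is $o(1/\log n)$.

Formula \eqref{rate} is asymptotic and contains iterated logarithms, so it should not be read as a numerical approximation for moderate $n$. Its lower bound holds for every class of covariate laws containing $\mathcal P$, but we have not found the exact rate for unbounded or vector covariates. The rates for grids whose size tends to infinity no faster than $\log n$ are also open, as is the efficiency bound in the two regular designs.

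\end{document}
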